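# Functional Gradient Techniques Are Universal for Combining Binary Hypotheses

Claude

*Autonomous unpublished manuscript*

Many boosting algorithms can be interpreted as gradient descent on a cost function. Others, including several that tolerate label noise, use branching programs or repeated recalibration. This raises the question of whether anything is lost by restricting attention to gradient descent.

For binary base classifiers we prove that essentially nothing is. Suppose that some algorithm, with unlimited computation and access to a weak learner, meets a guarantee stated in terms of a reference vote. Under a convexity condition satisfied by the usual noise models and margin bounds, there is a single cost function whose *every stationary point*, after a fixed output transformation, nearly meets the same guarantee. AnyBoost.$L_1$ finds an approximate stationary point with polynomial overhead. Without the convexity condition, a finite list of costs and a validation set suffice.

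For base classifiers with three or more outputs, the statement is false. We give an efficiently learnable problem with a suboptimal vote that is stationary for all cost functions at once. Universality is restored by allowing example weights that are not the gradient of any cost.

## 1 Introduction

Mason, Baxter, Bartlett and Frean (2000) showed that AdaBoost and its relatives are instances of one algorithm, AnyBoost, which performs gradient descent in function space (see also Friedman, 2001). They proposed to obtain better algorithms, particularly for noisy data, by changing the cost function. Their algorithm DOOM II uses a nonconvex cost, for which their analysis gives only convergence to stationarity.

Later results cast doubt on this programme. The DOOM II cost need not yield a boosting algorithm (Duffy and Helmbold, 2000), and random label noise defeats all convex potential boosters (Long and Servedio, 2010). Strong guarantees were obtained by other means: branching programs (Kalai and Servedio, 2005), withholding and rechecking examples (Diakonikolas et al., 2021), and multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Mansour et al. (2022) attribute the failure on Long and Servedio's data to the linear form of the combined classifier.

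In this paper we determine when choosing a cost function is a fully general way to design a boosting algorithm. Section 2 defines the guarantees and algorithms to be compared. Section 3 proves the main theorem, which converts an arbitrary booster into a fixed rule for weighting examples. For binary base classifiers this rule is the derivative of a cost. Section 4 bounds the resulting numbers of rounds and examples. Section 5 shows that a margin cost and a plain weighted vote suffice for the standard models of stochastic label noise. It also treats nonconvex guarantees and the DOOM II cost. Section 6 gives the counterexample for three outputs.

Several earlier results are related. Gopalan et al. (2022) show that multicalibration gives guarantees for all convex Lipschitz losses, and our quantity $\rho$ is a version of their conditional covariance. Ben-David et al. (2012) show that the hinge loss is essentially optimal among convex losses; we compare against all boosters. For halfspaces with Massart noise, Chen et al. (2020) use a minimax formulation and convert improper predictors into proper ones, and Chandrasekaran et al. (2024) give an explicit weighting rule of the kind that our theorem produces in general. Random weak hypotheses were used for lower bounds by Freund (1995). Our overall strategy, turning a bad instance for one algorithm into a hard instance for all, is analogous to that of Raghavendra (2008) for semidefinite programming.

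## 2 Guarantees, boosters and cost functions

Examples $(x,y)$ are drawn from a distribution $\mathcal D$ on $X\times Y$, with $Y$ finite. We write $r(x)$ for the conditional distribution of $y$. Predictions lie in a compact set and are scored by a continuous loss $\ell(\cdot,y)\in[0,1]$. The *risk* of a possibly randomized predictor is its expected loss. We make the usual measurability assumptions.

A base classifier is a map $h:X\to\{e_1,\dots,e_k\}\subset\mathbb R^k$. A *vote* is a mixture $\int h\,d\mu(h)$ of classifiers from the base class $H$, so it takes values in the probability simplex $\Delta\subset\mathbb R^k$. We say that $H$ has *dimension* at most $d$ if, for each $j$, the sets $\{x:h(x)=e_j\}$ form a class of VC-dimension at most $d$. When $k=2$ we identify $z\in\Delta$ with $z_1-z_2\in[-1,1]$. Constants in $O(\cdot)$ depend only on $k$.

### 2.1 Benchmarks

A boosting theorem typically says that if some vote $F^*$ is suitably related to the labels, then the risk of the output is small. The following definition allows any such relation.

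**Definition 1**
The *profile* of $F^*:X\to\Delta$ is the joint distribution of $(u,r)=(F^*(x),r(x))$. A *benchmark* is a function $\beta$ from profiles to $[0,\infty]$. We write $\beta(F^*)$ for its value at the profile of $F^*$. It is *convex* if it is convex under mixtures of profiles.

The value $\infty$ means that no promise is made. Table 1 lists some convex benchmarks.

| Setting | Condition (almost surely) | Value |
|---|---|---|
| Weak learning | $yu\ge\gamma$ | $0$ |
| Margin bound with any cost $\phi\ge0$ | none | $\mathbf E\,\phi(yu)$ |
| Agnostic boosting | $\lvert u\rvert=\gamma$ | $\Pr(yu<0)$ |
| Random label noise | $\lvert u\rvert\ge\gamma$, $\bar r\operatorname{sgn}u=1-2\eta$ | $\eta$ |
| Massart noise | $\lvert u\rvert\ge\gamma$, $\bar r\operatorname{sgn}u\ge1-2\eta$ | $\eta$ |
| Known transfer function $\sigma$ | $r=\sigma(u)$ | Bayes risk |

**Table 1** Convex benchmarks for $k=2$ and $Y=\{\pm1\}$, where $\bar r=\mathbf E[y\mid x]$. The value is $\infty$ when the condition fails. An accuracy parameter may be added to each.

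### 2.2 Boosters

Given a training sample of size $m$, a *weak learner* accepts weights $w_1,\dots,w_m\in\mathbb R^k$ and returns some $h\in H$ maximizing $\sum_i w_i\cdot h(x_i)$. For $k=2$ this is weighted error minimization, with relabelling allowed.

A *booster* is any randomized procedure that receives an i.i.d. sample, has access to $H$ only through adaptive calls to a weak learner, and outputs a predictor. It may evaluate the returned classifiers anywhere. Neither its computation nor the form of its output is restricted.

**Definition 2**
A booster *meets $\beta$ in dimension $d$* if its expected risk is at most $\beta(F^*)$ for every $X$ and $\mathcal D$, every class of dimension at most $d$, every weak learner and every vote $F^*$.

### 2.3 Fields and costs

A *field* is a map $g:\Delta\times Y\to\mathbb R^k$, which assigns weights to an example using only its current vote and its label. A *link* $a$ maps $\Delta$ to possibly randomized predictions. The pair $(g,a)$ *certifies* $\beta$ if, for all $\mathcal D$ and all $F,F^*:X\to\Delta$,

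$$\operatorname{Risk}(a\circ F)\le\beta(F^*)+\mathbf E\big[g(F(x),y)\cdot(F^*(x)-F(x))\big].\tag{1}$$

A *cost* is a function $C(z,y)$ that is continuously differentiable in $z$. A vote $F$ is *stationary* for $C$ if

$$\mathbf E\big[-\nabla C(F(x),y)\cdot(h(x)-F(x))\big]\le0\quad\text{for all }h\in H.$$

This is the stopping condition of AnyBoost.$L_1$. If $(-\nabla C,a)$ certifies $\beta$, then every stationary $F$ satisfies $\operatorname{Risk}(a\circ F)\le\beta(F^*)$ for all votes $F^*$.

## 3 From arbitrary boosters to gradient descent

The following theorem needs the given booster to work in only one dimension $d$. Its conclusion does not refer to the base class.

**Theorem 3**
Let $\beta$ be a convex benchmark. Suppose that some booster meets $\beta$ in dimension $d$ with $m$ examples and at most $T$ calls, where $64\le d\le m$ and $m,T\le2^{d/8}$. Put

$$\Lambda:=(24km/d)^2,$$

and let $k^22^{-d/8}\le\epsilon\le1$. Then $\beta+2\epsilon$ is certified by a pair $(g,a)$ in which $g$ has entries bounded by $\Lambda$ and Lipschitz constant $O(\Lambda^2/\epsilon)$.

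If $k=2$, we may take $g=-\nabla C$ for a cost $C$. In that case, for every distribution and every base class, every stationary vote $F$ satisfies

$$\operatorname{Risk}(a\circ F)\le\inf_{\text{votes }F^*}\beta(F^*)+2\epsilon.$$

**Proof** We begin with a lower bound for boosters. Let $Q$ be a joint distribution of $(z,u,r)$, where $z,u\in\Delta$ and $z$ takes finitely many values. Given these, draw $y$ from $r$. Write $\beta(Q)$ for the benchmark at the distribution of $(u,r)$, and define

$$R(Q):=\mathbf E\min_a\mathbf E[\ell(a,y)\mid z],\qquad\rho(Q):=\mathbf E\big\|\mathbf E[u\mid z,y]-z\big\|_1 .$$

Thus $R(Q)$ is the least risk attainable from $z$ alone. When $\rho(Q)$ is small, no bounded field detects an advantage in moving from $z$ towards $u$. The lemma says that then no booster can be sure of improving on $z$.

**Lemma 4**
Under the hypotheses of Theorem 3, but without assuming that $\beta$ is convex, every such $Q$ satisfies

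$$R(Q)\le\beta(Q)+\Lambda\rho(Q)+k^22^{-d/8}.$$

**Proof** Put $\kappa:=d/(24km)$, so that $\Lambda=\kappa^{-2}$. Since $R(Q)\le1$, we may assume $\rho(Q)\le\kappa^2$. We construct a random learning problem.

*The distribution.* Let $G$ be the support of $z$, let $K$ be a large integer, and let $\mathbb T=\mathbb R/\mathbb Z$. A point is $x=(z,\nu,t)\in G\times\{1,\dots,K\}\times\mathbb T$. Its coordinates are independent, with $z$ distributed as in $Q$ and $\nu,t$ uniform.

For each $z$ choose a measurable map $\Psi_z$ that sends the uniform distribution on $\mathbb T$ to the distribution of $(u,r,\theta)$, where $(u,r)\sim Q(\cdot\mid z)$ and $\theta$ is independent and uniform on $\mathbb T$. Draw independent uniform shifts $\xi_{z,\nu}\in\mathbb T$, and set

$$(u(x),r(x),\theta(x)):=\Psi_z(t+\xi_{z,\nu}).$$

The label is drawn from $r(x)$. For every value of the shifts, $(z,u(x),r(x))$ has distribution exactly $Q$.

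*The base class.* For $u\in\Delta$, cut $\mathbb T$ into consecutive left-closed, right-open arcs of lengths $u_1,\dots,u_k$, starting at $0$. Let $e(u,s):=e_j$ when $s$ lies in arc $j$, so that $\int e(u,s)\,ds=u$. The *hidden* classifiers are

$$h_s(x):=e(u(x),s+\theta(x)),\qquad s\in\mathbb T.$$

Their uniform mixture is $F^*=u$, and $\beta(F^*)=\beta(Q)$.

We add $M:=2^{d-1}$ independent *decoys*. A decoy depends only on $(z,\nu)$, and its values are drawn independently from the distributions

$$\zeta(z):=(1-\kappa)z+\kappa(1/k,\dots,1/k).$$

Each decoy also has an independent uniform priority for breaking ties. For fixed $j$ and $x$, the set $\{s:h_s(x)=e_j\}$ is an arc. So for each $j$ the class has at most $2(d+1)+M<2^{d+1}$ patterns on $d+1$ points, and its dimension is at most $d$.

The weak learner returns the best decoy, unless a hidden classifier scores strictly higher, in which case it returns a best hidden classifier.

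*The decoy run.* Draw the $m$ training examples and one test example. Condition from now on on their values of $\nu$ being distinct; this fails with probability at most $(m+1)^2/K$. The examples then use different shifts. Hence the tuples $(z_i,u_i,r_i,\theta_i,y_i)$ are i.i.d., and they are independent of the $\nu_i$, the $t_i$ and the decoys.

Consider the run in which every call is answered by the best decoy. It is determined by the data $W$ consisting of the training sample, the booster's random seed, and the decoys with their priorities. Given $W$ and the test point, the test label has distribution $Q(y\mid z)$. The expected test loss of this run is therefore at least $R(Q)$.

Let $B(W)$ be the set of patterns in $\{e_1,\dots,e_k\}^m$ that score strictly higher than the answer at some call of the decoy run. If $v^\circ$ is the pattern of one further independent decoy, then

$$\Pr(v^\circ\in B(W))\le T/(M+1).\tag{2}$$

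To see this, run the booster with all $M+1$ decoys. By symmetry, the extra decoy is returned with probability at most $T/(M+1)$. Until it is returned the two runs agree, so it must be returned whenever $v^\circ\in B(W)$.

*The hidden patterns.* The map $s\mapsto(h_s(x_l))_{l\le m}$ is a right-continuous step function on $\mathbb T$. It takes all of its values at the $km$ points

$$s_{ij}:=\sum_{j'<j}(u_i)_{j'}-\theta_i .$$

Fix $i,j$, and let $v$ be the pattern at $s_{ij}$. Given $(W,u_i,\theta_i)$, the entry $v_i$ is fixed. The other entries are independent and, because $\theta_l$ is uniform, $v_l$ has distribution $\mu_l:=\mathbf E_Q[u\mid z_l,y_l]$. Under the same conditioning, $v^\circ$ has independent entries with distributions $\zeta(z_l)$.

Every coordinate of $\zeta$ is at least $\kappa/k$, so the chi-squared divergence satisfies

$$\mathbf E\,\chi^2(\mu_l\,\|\,\zeta(z_l))\le\frac k\kappa\,\mathbf E\|\mu_l-\zeta(z_l)\|_2^2\le\frac k\kappa\big(2\rho(Q)+2\kappa^2\big)\le4k\kappa .$$

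The pairs $(z_l,y_l)$ are independent, and entry $i$ contributes a factor of at most $k/\kappa$. Thus the conditional likelihood ratio of $v$ to $v^\circ$ has second moment at most

$$\frac k\kappa\,(1+4k\kappa)^m\le\frac k\kappa\,e^{d/6}\le\frac{24k^2m}{d}\,2^{d/4}.$$

By (2), the Cauchy–Schwarz inequality and a union bound over $i,j$, the probability that any hidden pattern lies in $B(W)$ is at most

$$km\Big(\frac{24k^2m}{d}\,2^{d/4}\,\frac{T}{2^{d-1}}\Big)^{1/2}\le k^2\sqrt{48/d}\;2^{-d/8}<0.9\,k^22^{-d/8}.$$

Outside this event, the true run equals the decoy run. Removing the conditioning and taking $K$ large, the booster's expected risk, averaged over the random problem, is at least $R(Q)-k^22^{-d/8}$. On each realization of the problem it is at most $\beta(Q)$. ■

We now use duality to obtain a field. Let $n$ be the least even integer with $n\ge k\Lambda/\epsilon$, and let $G_n$ be the set of points of $\Delta$ whose coordinates are multiples of $1/n$. Let $\mathcal L\subset[0,1]^Y$ be the convex hull of the loss vectors $\ell(a,\cdot)$. Let $\mathcal P$ be the compact convex set of pairs

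$$q:G_n\to\mathcal L,\qquad g_0:G_n\times Y\to[-\Lambda,\Lambda]^k .$$

Let $\mathcal Q$ be the convex set of distributions $Q$ with $z\in G_n$ and $\beta(Q)<\infty$. If it is empty there is nothing to prove. Define

$$\Phi(q,g_0;Q):=\mathbf E_Q\big[q(z)_y-g_0(z,y)\cdot(u-z)\big]-\beta(Q).$$

Minimizing separately over each $q(z)$ and each entry of $g_0$, and applying Lemma 4, gives

$$\min_{\mathcal P}\Phi=R(Q)-\Lambda\rho(Q)-\beta(Q)\le\epsilon.$$

The minimax theorem of Fan (1953) states that $\min\sup=\sup\min$ for a real function that is convex and continuous in a minimizing variable ranging over a compact convex set, and concave in a maximizing variable ranging over a convex set. It applies because $\beta$ is convex. So a single pair $(q,g_0)$ satisfies

$$\mathbf E_Q\,q(z)_y\le\beta(Q)+\epsilon+\mathbf E_Q\big[g_0(z,y)\cdot(u-z)\big]\quad\text{for all }Q\in\mathcal Q.\tag{3}$$

To extend this pair to $\Delta$, round $z\in\Delta$ randomly to

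$$Z(z):=\frac1n\sum_{i=1}^ne(z,\theta+i/n)\in G_n,$$

with $\theta$ uniform on $\mathbb T$. The rounding is unbiased and moves each coordinate to an adjacent multiple of $1/n$, so $\|Z(z)-z\|_1\le k/n$. With a common $\theta$ we also have $\Pr(Z(z)\ne Z(z'))\le nk\|z-z'\|_1$.

Put $g(z,y):=\mathbf E\,g_0(Z(z),y)$. Its Lipschitz constant is $O(n\Lambda)=O(\Lambda^2/\epsilon)$. Let the link round $z$ and then make a randomized prediction with expected loss vector $q(Z(z))$.

Apply (3) to the distribution of $(Z(F(x)),F^*(x),r(x))$. Replacing the factor $F^*-Z(F)$ by $F^*-F$ changes the last term by at most $\Lambda k/n\le\epsilon$. This proves (1) for $\beta+2\epsilon$.

Finally, let $k=2$. In the scalar coordinate, the field is the continuous function $(g_1-g_2)/2$, which we again call $g$. It is the negative derivative of $C(z,y):=-\int_0^zg(s,y)\,ds$. ■

The cost can be found without examining the booster: it comes from any solution of the linear inequalities (3), which involve finitely many unknowns.

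## 4 Convergence results

We now turn a certificate into an algorithm. Inner products and norms in this section are empirical: $\langle U,V\rangle:=\frac1m\sum_iU_i\cdot V_i$. We write $g(F)$ for the vector with entries $g(F(x_i),y_i)$.

For $k=2$ we use AnyBoost.$L_1$ with a fixed step-size, in the scalar coordinate. For general $k$ we use online gradient descent (Zinkevich, 2003), with projections approximated through a linear optimization oracle, much as in Garber and Kretzu (2022).

**Algorithm 1 : AnyBoost.$L_1$ with a fixed step**

Require :
- A cost whose negative derivative $g$ is $L$-Lipschitz, a weak learner, and $\epsilon>0$.

Let $F$ be any base classifier.
**loop**
&emsp;Let $h$ maximize $\langle g(F),h\rangle$.
&emsp;**if** $\langle g(F),h-F\rangle\le\epsilon$ **then** return $F$.
&emsp;Let $F:=F+\frac{\epsilon}{4L}(h-F)$.
**end loop**

**Algorithm 2 : FieldBoost**

Require :
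- A field $g$ with entries bounded by $\Lambda$, a weak learner, and $\epsilon>0$.

Let $\eta:=\epsilon/(k\Lambda^2)$, $\delta:=\eta\epsilon/4$ and $N:=\lceil1/\delta\rceil$. Let $F_1$ be any base classifier.
**for** $t:=1$ to $N$ **do**
&emsp;Let $V:=F_t+\eta\,g(F_t)$ and $F:=F_t$.
&emsp;**while** the $h$ maximizing $\langle V-F,h\rangle$ has $\langle V-F,h-F\rangle>\delta$ **do** $F:=F+\frac\delta2(h-F)$.
&emsp;Let $F_{t+1}:=F$.
**end for**
return $F_t$ for a uniformly random $t\le N$.

**Theorem 5**
Let $(g,a)$ certify $\beta$, where $g$ is $L$-Lipschitz with entries bounded by $\Lambda$, and $0<\epsilon\le1\le\Lambda\le L$. For every $d$, with $O(dL^2/\epsilon^2)$ examples, Algorithm 2 followed by the link $a$ meets $\beta+2\epsilon$ in dimension $d$ using $O(\Lambda^4/\epsilon^4)$ calls. If $k=2$, Algorithm 1 does so using $O(\Lambda L/\epsilon^2)$ calls.

**Proof** Fix a vote $F^*$. We first show that the output satisfies $\langle g(F),F^*-F\rangle\le\epsilon$, on average over $t$ in the case of Algorithm 2.

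For Algorithm 1 this follows from the stopping rule. The number of steps is bounded by the usual argument (Mason et al., 2000; Lacoste-Julien, 2016). Since $\|h-F\|^2\le4$, a step of size $\alpha=\epsilon/(4L)$ lowers the sample cost by at least $\alpha\epsilon-2L\alpha^2=\epsilon^2/(8L)$. The cost varies by at most $2\Lambda$, so there are at most $16\Lambda L/\epsilon^2$ steps.

In Algorithm 2, the quantity $\frac12\|V-F\|^2$ starts at no more than $\eta^2k\Lambda^2/2$. Since $\|h-F\|^2\le2$, each inner step lowers it by at least $\delta^2/4$. So each of the $N=O(\Lambda^2/\epsilon^2)$ rounds makes $O(\Lambda^2/\epsilon^2)$ calls. On leaving the inner loop, $\langle V-F_{t+1},F^*-F_{t+1}\rangle\le\delta$, and hence

$$\|F_{t+1}-F^*\|^2\le\|V-F^*\|^2+2\delta\le\|F_t-F^*\|^2-2\eta\langle g(F_t),F^*-F_t\rangle+\eta^2k\Lambda^2+2\delta.$$

Summing over $t$ gives

$$\frac1N\sum_t\langle g(F_t),F^*-F_t\rangle\le\frac1{\eta N}+\frac{\eta k\Lambda^2}2+\frac\delta\eta\le\epsilon.$$

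To pass from the sample to $\mathcal D$, we use two standard facts about independent random signs $\sigma_i,\sigma_{ij}$. First, for $L'$-Lipschitz functions $\phi_i$ (Maurer, 2016),

$$\mathbf E\sup_F\sum_i\sigma_i\phi_i(F(x_i))\le\sqrt2L'\,\mathbf E\sup_F\sum_{i,j}\sigma_{ij}F_j(x_i).$$

Second, a class of VC-dimension $d$, and therefore its set of mixtures, has Rademacher average $O(\sqrt{d/m})$. The functions $z\mapsto g(z,y_i)\cdot(F^*(x_i)-z)$ are $O(L)$-Lipschitz, so symmetrization gives

$$\mathbf E\sup_F\Big(\mathbf E_{\mathcal D}[g(F,y)\cdot(F^*-F)]-\langle g(F),F^*-F\rangle\Big)=O\big(L\sqrt{d/m}\big)\le\epsilon.$$

The result follows from (1). ■

Thus, for $k=2$, the booster in Theorem 3 is matched to within $4\epsilon$ by $O(\Lambda^3/\epsilon^3)$ rounds of AnyBoost.$L_1$. In any dimension $d'$, it suffices to use $O(d'\Lambda^4/\epsilon^4)$ examples. These bounds are polynomial in $m/d$ and $1/\epsilon$, even if the original booster makes $2^{d/8}$ calls and uses unlimited time.

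## 5 Consequences for binary base classifiers

Throughout this section $k=2$, and votes take values in $[-1,1]$.

### 5.1 Margin costs and weighted votes

Under stochastic label noise, the link can be replaced by the sign function.

**Theorem 6**
In Theorem 3, let $Y=\{\pm1\}$ and let $\ell$ be the classification error. Suppose that $\beta$ is invariant under $(u,\bar r)\mapsto(-u,-\bar r)$, and that for some $\gamma>0$ it is finite only when $u\bar r\ge\gamma|\bar r|$ almost surely. Then the conclusion holds with $\Lambda+1/\gamma$ in place of $\Lambda$, a cost of the form $C(yz)$, and the link $\operatorname{sgn}$.

**Proof** Define $q^*(z,\bar r):=(1-\bar r\operatorname{sgn}z)/2$ for $z\ne0$, and $q^*(0,\bar r):=(1+|\bar r|)/2$. Take $Q$ with $\beta(Q)<\infty$ and put $p:=\mathbf E[y\mid z]$. The least conditional risk given $z$ is $(1-|p|)/2$.

If $zp>0$, this equals $\mathbf E[q^*\mid z]$. If $zp\le0$, then $\mathbf E[q^*\mid z]$ exceeds it by at most $\mathbf E[\,|\bar r|\mid z]$, and

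$$\gamma\,\mathbf E[\,|\bar r|\mid z]\le\mathbf E[yu\mid z]\le\mathbf E[y(u-z)\mid z].$$

Hence $\mathbf E q^*\le R(Q)+\rho(Q)/\gamma$. The minimax argument over $g_0$ alone, with bound $\Lambda+1/\gamma$, now gives (3) with $\mathbf Eq^*$ on the left.

By the invariance of $\beta$, the function $-g_0(-z,-y)$ is also a solution. Averaging the two, we may assume $g_0(z,y)=y\,g_0(yz,1)$. The extension $g$ is linear interpolation, which preserves this identity. So $g$ comes from the margin cost $C(\alpha):=-\int_0^\alpha g(s,1)\,ds$.

Since $n$ is even, $0$ is a grid point, and $Z(F)$ is either $0$ or has the sign of $F$. Therefore $\operatorname{Risk}(\operatorname{sgn}F)\le\mathbf Eq^*(Z(F),\bar r)$, and the proof concludes as before. ■

This covers random noise of known rate and Massart noise, with any further convex constraints on the distribution of the noise rate. In all these models, branching programs have no worst-case advantage over a weighted vote found by descending a margin cost.

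### 5.2 Nonconvex benchmarks

Convexity cannot be omitted from Theorem 3. If $H=\{h\}$ and we are promised that either $y=h(x)$ always or $y=-h(x)$ always, learning is trivial, but no fixed link handles both cases. The remedy is the one used for the parameter of DOOM II: select the cost on a validation set.

**Theorem 7**
For every loss $\ell$, $\Lambda\ge1$ and $0<\epsilon\le1$, there is a list of $J$ costs and links, with $\ln J=O(|Y|(\Lambda/\epsilon)\ln(2\Lambda/\epsilon))$, that has the following property. Run Algorithm 1 on each cost, as in Theorem 5, and keep the predictor that does best on $O(\ln(2J)/\epsilon^2)$ fresh examples. This procedure meets $\beta+8\epsilon$, simultaneously for all benchmarks $\beta$, convex or not, that satisfy the other hypotheses of Theorem 3 with these $\Lambda$ and $\epsilon$.

**Proof** Take the costs and links arising from an $\epsilon$-net of $\mathcal P$ in the supremum norm. Fix $\beta$ and $F^*$. The benchmark equal to $\beta(F^*)$ at the profile of $F^*$, and to $\infty$ elsewhere, is convex and is met by the same booster. So it has a solution of (3). The nearest point of the net satisfies (3) with a further error of $3\epsilon$, and certifies this benchmark plus $5\epsilon$. Theorem 5 adds $2\epsilon$, and validation adds $\epsilon$ by Hoeffding's inequality. ■

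The number of examples remains polynomial here, although the number of runs does not.

### 5.3 The sigmoid cost

The costs above are chosen so that their stationary points are good. Lemma 4 shows that one cannot instead choose a cost with a good global minimum and rely on a better optimizer.

Consider the DOOM II cost $1-\tanh(\lambda yu)$ with $\lambda>1$, and put $t:=(\ln\lambda)/(2\lambda)$. Let $y$ be uniform and noiseless. Independently of $y$, let $yu$ equal $t$ with probability $1/(1+t)$, and $-1$ otherwise. The expected cost is at most

$$2t+2e^{-2\lambda t}=(2+\ln\lambda)/\lambda .$$

But $z\equiv0$ gives $\rho=0$ and $R=1/2$. So on problems with this profile, every booster within the resource limits of Theorem 3 has worst-case expected error at least $1/2-4\cdot2^{-d/8}$. The cost of a vote bounds its error, so for large $\lambda$ no such booster can come close to minimizing it.

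## 6 Base classifiers with three outputs

The proof of Theorem 3 used $k=2$ only to integrate the field. We now show that for $k=3$ no choice of cost will do.

The example is a regression model with a known transfer function. In one dimension, a monotone transfer function has a matching convex cost (Auer et al., 1996). In higher dimensions, monotone transfer functions can be handled by a field (Juditsky and Nemirovski, 2019), and part (a) below uses that idea. Part (b) shows that the field cannot be replaced by a cost.

**Theorem 8**
Let $k=3$, $Y=\{1,2,3\}$ and $\ell(a,y)=\frac12\|a-e_y\|_2^2$ for $a\in\Delta$. There is a bi-Lipschitz map $\sigma:\Delta\to\Delta$ with the following properties. Let $\beta$ be the convex benchmark equal to the Bayes risk when $r=\sigma(u)$ almost surely, and to $\infty$ otherwise.

(a) A Lipschitz field and a link certify $\beta$. Hence for all $d$ and $\epsilon$, FieldBoost meets $\beta+\epsilon$ with $O(d/\epsilon^2)$ examples and $O(1/\epsilon^4)$ calls.

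(b) There are a distribution, a base class of dimension at most $4$, votes $F,F^*$ and a constant $\epsilon_0>0$ such that $F$ is stationary for *every* cost, while *every* link has $\operatorname{Risk}(a\circ F)\ge\beta(F^*)+\epsilon_0$.

**Proof** Identify the plane of $\Delta$ isometrically with $\mathbb C$, with the barycentre at $0$. A dot still denotes the real inner product. The simplex contains the disc of radius $0.4$.

Put $t_1:=1/4$ and $t_0:=t_1e^{-9}$. Let $\varphi(t)$ equal $2\pi/3$ for $t\le t_0$, equal $0$ for $t\ge t_1$, and interpolate linearly in $\ln t$ between them. Then $|t\varphi'(t)|\le1/4$. Define

$$\sigma(u):=e^{i\varphi(|u|)}u .$$

*Part (a).* Away from the two circles $|u|=t_0,t_1$, the derivative $D\sigma(u)v$ differs from $e^{i\varphi}v$ by at most $|v|/4$. Also $\cos(\varphi-\pi/3)\ge1/2$. Integrating along segments gives

$$|\sigma(u)-\sigma(z)|\le\tfrac54|u-z|,\qquad\big(e^{-i\pi/3}(\sigma(u)-\sigma(z))\big)\cdot(u-z)\ge\tfrac14|u-z|^2 .$$

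In particular, $\sigma$ is bi-Lipschitz. Take $a:=\sigma$ and $g(z,y):=4e^{-i\pi/3}(e_y-\sigma(z))$. If $r=\sigma(F^*)$, then

$$\operatorname{Risk}(a\circ F)-\beta(F^*)=\tfrac12\mathbf E|\sigma(F)-\sigma(F^*)|^2\le\mathbf E|F-F^*|^2\le\mathbf E[g(F,y)\cdot(F^*-F)].$$

Now apply Theorem 5.

*Part (b).* We arrange that, for each label, the displacement $u-z$ forms a divergence-free flow, against which every gradient integrates to zero.

Put $\tau:=t_0/2$. On the disc $\Omega:=\{|z|<\tau\}$, let

$$\psi(z):=(\tau^2-|z|^2)^2,\qquad w(z):=\sqrt3\,i\,\nabla\psi(z).$$

The vector field $w$ has divergence zero, and both $\psi$ and $w$ vanish on $\partial\Omega$. Let $\hat w:=w/|w|$, or $\hat w:=1$ when $w=0$.

For $z\in\Omega$, define a finite measure $\mu_z$ on displacements $v$. Its *outer* part has mass $\psi/0.09$ at each of $\pm0.3$ and $\pm0.3i$. Its *inner* part has mass $\psi/(2\tau^2)$ at each of $\pm i\tau\hat w$, together with

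- mass $|w|^2/\psi$ at $(\psi/|w|)\hat w$, if $|w|\ge\psi/\tau$;
- masses $\frac12(\psi/\tau^2\pm|w|/\tau)$ at $\pm\tau\hat w$, otherwise.

In either case the inner part is supported on $|v|\le\tau$, has first moment $w$, and has second moment matrix $\psi I$. The total mass is bounded, since $|w|^2/\psi=48|z|^2$.

Draw $(z,v)$ from the probability distribution proportional to $dz\,\mu_z(dv)$, and put $u:=z+v$. Inner displacements give $|u|\le t_0$, and outer ones give $t_1<|u|<0.4$. Let $x:=(z,u,\theta)$, with $\theta$ independent and uniform on $\mathbb T$, and draw $y$ from $\sigma(u)$.

Let $H$ consist of the classifiers $e(u,s+\theta)$ and $e(z,s+\theta)$, for $s\in\mathbb T$. For each output they give at most $20<2^5$ patterns on five points, so the dimension is at most $4$. Both $F^*:=u$ and $F:=z$ are votes.

Given $z$, the vector $u$ is not constant, and $\sigma$ is injective. So every link applied to $F$ has risk at least $\beta(F^*)+\epsilon_0$, where

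$$\epsilon_0:=\tfrac12\,\mathbf E\big|\sigma(u)-\mathbf E[\sigma(u)\mid z]\big|^2>0 .$$

Now let $C$ be any cost. Averaged over $\theta$, each base classifier equals $u$ or $z$. To prove that $F$ is stationary, it therefore suffices to show that $\mathbf E[\nabla C(z,y)\cdot v]=0$.

Put $\omega:=e^{-2\pi i/3}$. The conditional expected cost is affine in $\sigma(u)$, so

$$\sum_y\sigma(u)_y\,C(z,y)=c_0(z)+c(z)\cdot\big(\omega\sigma(u)\big)$$

for continuously differentiable functions $c_0$ and $c=(c_1,c_2)$. With $u$ held fixed, its derivative in $z$ in the direction $v$ is

$$b\cdot v+(Dc\,v)\cdot\big(\omega\sigma(u)-z\big),\qquad\text{where }b:=\nabla(c_0+c\cdot z)-c.\tag{4}$$

On the inner part, $\omega\sigma(u)-z=v$. So (4) integrates to $b\cdot w+\psi\operatorname{div}c$.

On the outer part, $\omega\sigma(u)-z=\omega v+(\omega-1)z$, and the terms linear in $v$ cancel. Since $\omega=-\frac12-\frac{\sqrt3}2i$, the integral of (4) is $-\psi(\operatorname{div}c+\sqrt3\operatorname{curl}c)$, where $\operatorname{curl}c:=\partial_1c_2-\partial_2c_1$.

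Hence $\mathbf E[\nabla C(z,y)\cdot v]$ is proportional to

$$\int_\Omega\big(b\cdot w-\sqrt3\,\psi\operatorname{curl}c\big)\,dz .\tag{5}$$

Because $w$ is divergence-free and vanishes on the boundary, $\int_\Omega b\cdot w=-\int_\Omega c\cdot w$. Integration by parts also gives

$$\sqrt3\int_\Omega\psi\operatorname{curl}c=\sqrt3\int_\Omega(c_1\partial_2\psi-c_2\partial_1\psi)=-\int_\Omega c\cdot w .$$

So (5) is zero. ■

For small $\epsilon$ and large $d$, part (a) supplies the hypothesis of Theorem 3 for the benchmark $\beta+\epsilon$, while part (b) rules out the conclusion about stationary points. The example extends to every $k>3$ by merging outputs $3,\dots,k$ before applying $\sigma$.

## 7 Conclusions

For binary base classifiers, the gradient descent description of boosting is complete. Any convex guarantee that can be met through a weak learner, within the exponential resource limits of Theorem 3, is nearly met at every stationary point of one cost function. Designing a booster thus reduces to solving the linear inequalities (3). With three or more outputs, the same inequalities still yield a universal algorithm, but their solution may be forced to have a rotational part.

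These are worst-case statements about algorithms that use an exact weak learner on the training sample. They do not cover algorithms that exploit the internal structure of a base class, and they do not show that the resulting cost tolerates every weaker oracle that the original booster tolerates. Theorem 8 concerns stationary points, and does not assert that a particular initialization leads to the bad one.

Two questions remain open: what the optimal overhead in Theorem 3 is, and whether a bounded number of auxiliary votes can restore the universality of gradient descent when $k\ge3$.
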